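# Learning Gradients on Arbitrary Sets at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the gradient of a regression function on a compact subset of $\mathbb R^n$ can be learned from $m$ samples, when the gradient lies in a reproducing kernel Hilbert space and the Taylor remainder is quadratic. Mukherjee and Zhou obtained the rate $m^{-\tau/(2(n+2+3\tau))}$ for a $\tau$-Hölder density satisfying a boundary condition. We obtain $m^{-\min\{1/6,\,2/(n+7)\}}$ for every bounded density on every compact set. This rate is minimax optimal, and it stays optimal under their conditions when $\tau\le 1/4$. We also improve the rate of their own algorithm, and show that it is minimax optimal for Sobolev and polynomial kernels when small balls carry their share of the mass.

**Keywords:** gradient learning, Tikhonov regularization, reproducing kernel Hilbert space, minimax rates, U-statistics

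## 1. Introduction

When a response depends on many variables, one often wants to know which of them matter and which act together. Mukherjee and Zhou (2006) proposed to answer both questions through the norms and inner products of the partial derivatives of the regression function. They estimated these derivatives in a reproducing kernel Hilbert space (RKHS) by comparing the responses at nearby sample points. Their convergence rate is slow, and it requires regularity of both the density and the boundary of the input space. Mukherjee et al. (2010) left the optimal rate, and its dependence on the kernel, as an open problem. We address this problem for compact subsets of Euclidean space.

We begin with the model. We then recall the algorithm and the known rates, and explain where our improvement comes from.

### 1.1 Regression and Gradients

Let $X\subseteq\Omega\subseteq[0,1]^n$ be compact sets. Let $K$ be a Mercer kernel on $\Omega$ with RKHS $\mathcal H_K$, and put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. One may take $\Omega=X$. Allowing a larger $\Omega$ covers the case where $X$ is unknown. The space $\mathcal H_K^n$ consists of the fields $\vec f=(f_1,\dots,f_n)^T$ with $f_\ell\in\mathcal H_K$, and $\|\vec f\|_K^2=\sum_\ell\|f_\ell\|_K^2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed Euclidean ball, and $\|\vec f\|_\infty=\sup_\Omega|\vec f|\le\kappa\|\vec f\|_K$.

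The sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $X\times\mathbb R$. The marginal $\rho_X$ has a Lebesgue density $p$, and $f_\rho(x)=E(y\mid x)$. Errors are measured by $\|\vec f\|_\rho^2=\int|\vec f|^2d\rho_X$. Throughout we assume

$$|y|\le M,\qquad p\le c_\rho,\qquad \|\nabla f_\rho\|_K\le R, \tag{1}$$

$$|f_\rho(u)-f_\rho(x)-\nabla f_\rho(x)\cdot(u-x)|\le c_\rho'|u-x|^2,\qquad \forall x,u\in X. \tag{2}$$

The last condition in (1) means that the gradient agrees on $X$ with a member of $\mathcal H_K^n$ of norm at most $R$. We denote that member by $\nabla f_\rho$ too.

Condition (2) is condition (35) of Mukherjee and Zhou (2006), who infer it from $f_\rho\in C^2$ as the first step in the proof of their main result. We list it separately because on a disconnected set $c_\rho'$ is not controlled by $R$.

### 1.2 Rates for Learning the Gradient

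**Definition 1** (Mukherjee and Zhou, 2006) *For $\lambda,s>0$ and $w(d)=s^{-n-2}e^{-|d|^2/(2s^2)}$, let*

$$\vec f_{\mathbf z,\lambda}=\arg\min_{\vec f\in\mathcal H_K^n}\Big\{\frac1{m^2}\sum_{i,j=1}^m w(x_j-x_i)\big(y_i-y_j+\vec f(x_i)\cdot(x_j-x_i)\big)^2+\lambda\|\vec f\|_K^2\Big\}. \tag{3}$$

The main result of that paper, its Proposition 9, assumes that $K$ is $C^3$ and that for some $0<\tau\le2/3$

$$\rho_X\{x:\operatorname{dist}(x,\mathbb R^n\setminus X)\le r\}\le c_\rho^2r^{4\tau},\qquad\forall r>0, \tag{4}$$

$$|p(x)-p(u)|\le c_\rho|x-u|^\tau,\qquad\forall x,u\in X. \tag{5}$$

Its conclusion is that for suitable $\lambda$ and $s$, with confidence $1-\delta$,

$$\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_\rho\le C\log(2/\delta)\,m^{-\frac{\tau}{2(n+2+3\tau)}}. \tag{6}$$

This exponent is at most $1/(3n+12)$, and it tends to zero with $\tau$. Our results involve the exponents

$$\gamma=\min\Big\{\frac16,\frac2{n+7}\Big\},\qquad \gamma_\nu=\min\Big\{\frac1{4+2\nu},\frac2{n+4+2\nu}\Big\},$$

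where $\nu\in[0,1]$ measures the size of $\mathcal H_K$. We prove three things.

(a) A new algorithm attains the rate $m^{-\gamma}$ for any Hölder continuous kernel, without (4) or (5).

(b) Algorithm (3), with different parameters, improves on (6) under the same hypotheses. It attains $m^{-\gamma_\nu}$ when balls of radius $r$ centered in $X$ have mass of order $r^n$.

(c) Neither $m^{-\gamma}$ nor $m^{-\gamma_\nu}$ can be improved by any estimator on the respective class.

The gain comes from counting pairs. A field in an RKHS need not be estimated separately near each point. It is therefore enough that the total number of pairs at distance $s$, about $m^2s^n$, be large. In high dimensions our bandwidths satisfy $ms^n\to0$, so most sample points have no neighbor at all.

**Remark 2** *Mukherjee et al. (2010) extended the analysis of (3) to manifolds. For a domain in $\mathbb R^n$ their best rate, which is for the uniform distribution, is $m^{-1/(4n+14)}$. Variants of (3) were analysed by Ying and Campbell (2008) and Ye and Xie (2012).*

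*For regular designs, the optimal rate under (2) alone is $m^{-1/(n+4)}$ (Stone, 1982). See Hou and Li (2026) for kernel ridge regression on such smoothness classes.*

*Exponents free of $n$ are known for derivatives of kernel ridge regression when $f_\rho$ itself lies in the range of the $r$-th power of the integral operator, $1/2<r\le1$ (He et al., 2021; Liu and Li, 2023). That is a stronger assumption than ours, and by (c) no such exponent is possible under (1) and (2).*

**Remark 3** *The use of rare close pairs is known from the estimation of variances and other functionals (Robins et al., 2008; Shen et al., 2020). Robins et al. (2009) proved lower bounds with mixtures under which an isolated observation carries no information. We borrow both ideas.*

### 1.3 Overview

Section 2 defines the new algorithm and Section 3 gives its error analysis. Section 4 treats algorithm (3). The lower bounds are proved in Section 5, and Section 6 lists what remains open.

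The letters $C,c$ denote positive constants that depend only on $n$, $K$ and the constants in the assumptions in force. They have no further dependence on $X$ or $\rho$. We write $t=\log(2/\delta)$ and $\varepsilon_i=y_i-f_\rho(x_i)$.

## 2. A Minimum Distance Algorithm

In this section and the next we assume that for some $0<\alpha\le1$

$$\|K_x-K_u\|_K\le c_K|x-u|^\alpha,\qquad\forall x,u\in\Omega. \tag{7}$$

Since $\|K_x-K_u\|_K^2=K(x,x)-2K(x,u)+K(u,u)$, every Hölder continuous kernel satisfies (7). After multiplying $y$ by a constant, we may suppose $\kappa R\le1/2$ and $c_\rho'\le1/2$. Put

$$\mathcal B=\{\vec f\in\mathcal H_K^n:\|\vec f\|_K\le R\},\qquad\theta=\frac{n+\alpha}{n+2\alpha}\in(1/2,1).$$

**Lemma 4** *For $0<a\le1$ the ball $\mathcal B$ has an $a$-net $\mathcal B_a\subset\mathcal B$ for the norm $\|\cdot\|_\infty$, with $\log\#\mathcal B_a\le Ca^{-2\theta}$.*

The proof is in Appendix B.

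The function values and gradients that are compatible with the model form the convex set

$$\mathcal C_{\mathbf x}=\Big\{(v,\vec f)\in\mathbb R^m\times\mathcal B:\ |v_j-v_i-\vec f(x_i)\cdot(x_j-x_i)|\le\tfrac12|x_j-x_i|^2\ \ \forall i,j\Big\}.$$

It contains $(v_\rho,\nabla f_\rho)$, where $v_\rho=(f_\rho(x_i))_{i=1}^m$.

Call $a$ a *level* if $a=2^{-k}\ge1/m$ for an integer $k\ge0$. For a level $a$ and $\vec h\in\mathcal B_a$, define the convex set

$$\mathcal V_{a,\vec h}=\{v:\ (v,\vec f)\in\mathcal C_{\mathbf x}\text{ for some }\vec f\text{ with }\|\vec f-\vec h\|_\infty\le a\}.$$

Suppose $\mathcal V_{a,\vec h}$ and $\mathcal V_{a,\vec h'}$ are nonempty and at Euclidean distance $\Delta>0$. The point of least norm in the closure of $\mathcal V_{a,\vec h}-\mathcal V_{a,\vec h'}$ is $\Delta e$ for a unit vector $e$, and convexity gives

$$e\cdot(v-v')\ge\Delta,\qquad\forall v\in\mathcal V_{a,\vec h},\ v'\in\mathcal V_{a,\vec h'}. \tag{8}$$

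Let $\mathcal E_a$ be the set of these unit vectors. It depends on the sample only through the inputs, and $\log\#\mathcal E_a\le Ca^{-2\theta}$. Define a seminorm on $\mathbb R^m$ by

$$\|v\|_{\mathbf x}=\max_{a\text{ a level}}\ \max_{e\in\mathcal E_a}\ a^\theta|e\cdot v|,$$

where an empty maximum is zero.

**Definition 5** *Let $\mathbf y=(y_i)_{i=1}^m$. Choose $(v_{\mathbf z},\vec f_{\mathbf z})\in\mathcal C_{\mathbf x}$ measurably so that*

$$\|\mathbf y-v_{\mathbf z}\|_{\mathbf x}\le1+\inf_{(v,\vec f)\in\mathcal C_{\mathbf x}}\|\mathbf y-v\|_{\mathbf x}.$$

*The minimum distance estimate of the gradient is $\vec f_{\mathbf z}$.*

**Remark 6** *Building an estimator from tests between convex sets goes back to Le Cam (1973) and Birgé (1983). The minimum distance form follows Yatracos (1985) and Juditsky and Nemirovski (2020). The algorithm uses $K$, $R$ and $c_\rho'$, and needs no knowledge of $X$ or $p$. It is not computationally efficient.*

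## 3. Error Analysis

The following is our main result.

**Theorem 7** *Assume (1), (2) and (7). For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|\vec f_{\mathbf z}-\nabla f_\rho\|_\rho\le C\big(\log(2/\delta)\big)^{1/6}\,m^{-\min\{\frac16,\frac2{n+7}\}}.$$

The proof has two parts. The noise is small in $\|\cdot\|_{\mathbf x}$, because there are few test directions. On the other hand, two fields that differ on a set of sufficient mass force different function values on many disjoint pairs of sample points. The second fact uses only the upper bound on $p$, which prevents the mass from concentrating near a hyperplane orthogonal to the difference of the fields.

### 3.1 Sample Error

**Lemma 8** *With confidence $1-\delta/2$, we have $\|v_{\mathbf z}-v_\rho\|_{\mathbf x}\le C_0\sqrt t$ for a constant $C_0$.*

**Proof** Given the inputs, the $\varepsilon_i$ are independent and centered, and each ranges over an interval of length $2M$. Hoeffding's inequality gives

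$$\operatorname{Prob}\{\|\varepsilon\|_{\mathbf x}>u\}\le\sum_a2\exp\Big\{\Big(C-\frac{u^2}{2M^2}\Big)a^{-2\theta}\Big\}.$$

Since $a^{-2\theta}\ge2^k$ for $a=2^{-k}$, this is at most $\delta/2$ when $u$ is a large multiple of $\sqrt t$. Definition 5 gives $\|v_{\mathbf z}-v_\rho\|_{\mathbf x}\le2\|\varepsilon\|_{\mathbf x}+1$, and $t\ge\log2$. ■

### 3.2 Separation by Close Pairs

**Lemma 9** *There is a constant $C_1$ with the following property. Let $0<s\le a\le1$ and*

$$\mathcal M(a,s)=\frac{ms^2}{a^2}\min\{1,ms^{n+1}\}.$$

*With probability at least $1-2\exp\{C_1s^{-2}-\mathcal M(a,s)/192\}$, every $(v,\vec g)\in\mathcal C_{\mathbf x}-\mathcal C_{\mathbf x}$ satisfies*

$$\rho_X\{|\vec g|\ge2a\}\ge\frac{C_1s^2}{a^2}\quad\Longrightarrow\quad|v|^2\ge\frac{s^4\mathcal M(a,s)}{96}.$$

**Proof** Write $\mathcal M=\mathcal M(a,s)$. We first fix $\vec h\in2\mathcal B$ with $\rho_X\{|\vec h|\ge a\}\ge C_1s^2/a^2$. Call a pair $(x,u)$ *informative* if

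$$|\vec h(x)\cdot(u-x)|\ge2\big(|u-x|^2+s^2\big).$$

*Step 1. Few pairs in a thin column are uninformative.* For some coordinate $\ell$, the set

$$D=\{x\in X:\ |\vec h(x)|\ge a,\ |h_\ell(x)|\ge|\vec h(x)|/\sqrt n\}$$

has mass at least $C_1s^2/(na^2)$. Cover $[0,1]^n$ by at most $Ca^{-1}s^{1-n}$ disjoint boxes, called *columns*, of length $a/(4\sqrt n)$ in direction $\ell$ and width $s$ in the other directions.

Fix $x\in D$ and put $G=|h_\ell(x)|\ge a/\sqrt n$. For $u$ in the column of $x$, split $d=u-x$ into its $\ell$-th coordinate $d^\ell$ and the remaining part $d'$. Then

$$|d^\ell|\le G/4,\qquad|d'|^2\le(n-1)s^2,\qquad|\vec h(x)\cdot d'|\le nGs.$$

If $(x,u)$ is not informative, then

$$G|d^\ell|-nGs\le|\vec h(x)\cdot d|\le2|d^\ell|^2+2ns^2\le\tfrac12G|d^\ell|+2ns^2.$$

As $s\le\sqrt nG$, the outer terms give $|d^\ell|\le6n^{3/2}s$. The middle inequality then gives $|\vec h(x)\cdot d|\le74n^3s^2$. For each $d'$, this confines $d^\ell$ to an interval of length at most $148n^3s^2/G$. Since $p\le c_\rho$, the points $u$ in the column for which $(x,u)$ is not informative have mass at most

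$$V=C_2s^{n+1}/a,$$

where we take $C_2\ge1$.

*Step 2. The sample contains many disjoint informative pairs.* The measure $\rho_X$ has no atoms. We can therefore cut the intersection of $D$ with each column into *pieces* of mass exactly $2V$ and a remainder of smaller mass. The remainders have total mass at most $C_3s^2/a^2$, where $C_3$ does not depend on $C_1$. Take $C_1\ge n(C_3+2)$. The number $J$ of pieces then satisfies $JV\ge s^2/a^2$. By Step 1, two independent points drawn from $\rho_X$ conditioned on a piece are informative with probability at least $1/2$.

Let $Z_j$ be the largest number of disjoint informative pairs among the first $j$ points of an infinite sample. Let $\Pi$ be an independent Poisson variable of mean $m/2$. The sequence $Z_j$ is nondecreasing and $\operatorname{Prob}\{\Pi\le m\}\ge1/2$. Hence

$$\operatorname{Prob}\{Z_m\le\mathcal M/48\}\le2\operatorname{Prob}\{Z_\Pi\le\mathcal M/48\}.$$

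Represent the first $\Pi$ points as a union of $k=\lceil mV\rceil$ independent Poisson processes of intensity $m\rho_X/(2k)$. The number of points of one process in one piece is Poisson with mean $\mu=mV/k$, and $\frac12\min\{1,mV\}\le\mu\le1$. With probability at least $\mu^2e^{-\mu}/4\ge\mu^2/12$, there are exactly two such points and they form an informative pair.

These $kJ$ events are independent. The expected number that occur is at least

$$kJ\mu^2/12=mJV\mu/12\ge\mathcal M/24.$$

Chernoff's bound now gives $\operatorname{Prob}\{Z_m\le\mathcal M/48\}\le2e^{-\mathcal M/192}$.

*Step 3. Uniformity.* By Lemma 4, $2\mathcal B$ has an $s$-net with at most $\exp(C_1s^{-2})$ elements, after enlarging $C_1$ if necessary. Apply Step 2 to each element that satisfies the mass condition, and take a union bound.

Let $(v,\vec g)$ satisfy the premise of the lemma, and choose $\vec h$ in the net with $\|\vec g-\vec h\|_\infty\le s\le a$. Then $\vec h$ satisfies the mass condition. For each of its informative pairs $(x_i,x_j)$, with $d=x_j-x_i$, the definition of $\mathcal C_{\mathbf x}$ gives

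$$|v_j-v_i|\ge|\vec g(x_i)\cdot d|-|d|^2\ge|d|^2+2s^2-s|d|\ge s^2.$$

Thus $v_i^2+v_j^2\ge s^4/2$. Summing over at least $\mathcal M/48$ disjoint pairs completes the proof. ■

We apply the lemma with a slightly smaller width at each finer level. This avoids a logarithmic loss when the levels are summed.

**Proof of Theorem 7.** Put $s=(C_*t)^{1/6}m^{-\gamma}$ with a large constant $C_*\ge2$. Then

$$\min\{ms^6,m^2s^{n+7}\}\ge C_*t.$$

The error $\vec g=\vec f_{\mathbf z}-\nabla f_\rho$ has $\|\vec g\|_\infty\le1$, so we may assume $s\le1$. Note also that $s\ge1/m$.

Let $\eta=(2-2\theta)/(n+7)>0$. For each level $a\ge s$, put $s_a=sa^\eta\le a$. We have

$$s_a^4\mathcal M(a,s_a)=a^{-2}\min\{ms_a^6,m^2s_a^{n+7}\}\ge C_*t\,a^{-2\theta}. \tag{9}$$

In particular $\mathcal M(a,s_a)\ge C_*t\,a^{-1}s_a^{-4}$. For large $C_*$, the conclusion of Lemma 9 for $(a,s_a)$ therefore fails with probability at most $2\exp\{-C_*t/(384a)\}$, and these probabilities sum to at most $\delta/2$. We work on the event, of probability at least $1-\delta$, where all these conclusions and that of Lemma 8 hold.

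We claim that for every level $a\ge s$

$$\rho_X\{|\vec g|\ge6a\}<C_1s_a^2/a^2. \tag{10}$$

Suppose this fails. Choose $\vec h,\vec h'\in\mathcal B_a$ within distance $a$ of $\vec f_{\mathbf z}$ and $\nabla f_\rho$ respectively. If $\vec f$ and $\vec f'$ are within distance $a$ of $\vec h$ and $\vec h'$, then $|\vec f-\vec f'|\ge2a$ wherever $|\vec g|\ge6a$. By Lemma 9 and (9), the distance $\Delta$ between $\mathcal V_{a,\vec h}$ and $\mathcal V_{a,\vec h'}$ satisfies $\Delta^2\ge C_*t\,a^{-2\theta}/96$. These two sets contain $v_{\mathbf z}$ and $v_\rho$, so (8) gives

$$\|v_{\mathbf z}-v_\rho\|_{\mathbf x}\ge a^\theta\Delta\ge\sqrt{C_*t/96}.$$

This contradicts Lemma 8 when $C_*>96C_0^2$, and (10) follows.

The smallest level $a\ge s$ is less than $2s$. Splitting $X$ according to the size of $|\vec g|$, we obtain

$$\|\vec g\|_\rho^2\le(12s)^2+\sum_{a\ge s}(12a)^2\,\frac{C_1s^2a^{2\eta}}{a^2}\le Cs^2.\qquad■$$

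## 4. Error Analysis for Tikhonov Regularization

We now turn to algorithm (3). Condition (7) is not needed here. Let $T=\int K_x\otimes K_x\,d\rho_X(x)$, an operator on $\mathcal H_K$. As in Caponnetto and De Vito (2007), we measure the size of the space by its effective dimension:

$$\operatorname{tr}\big(T(T+\lambda I)^{-1}\big)\le c_\nu\lambda^{-\nu},\qquad\forall\,0<\lambda\le1. \tag{11}$$

Every kernel satisfies (11) with $\nu=1$ and $c_\nu=\kappa^2$. For kernels of finite rank one can take $\nu=0$. For the Sobolev space $H^q([0,1]^n)$ with $q>n/2$ one can take $\nu=n/(2q)$, since $p\le c_\rho$ makes the $j$-th eigenvalue of $T$ at most $Cj^{-2q/n}$.

We say that $\rho_X$ is *thick* if

$$\rho_X(\mathbb B(x,r))\ge r^n/c_\rho,\qquad\forall x\in X,\ 0<r\le1. \tag{12}$$

An example is any density bounded away from zero on a Lipschitz domain. No continuity is required.

**Theorem 10** *Assume (1), (2) and (11). Let $m\ge2$, $s=m^{-\gamma_\nu}$ and $\lambda=s^2$. If $\log(2/\delta)\le c\,m^{\gamma_\nu}$, then with confidence $1-\delta$*

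$$\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_\rho\le C\log(2/\delta)\,m^{-\beta\gamma_\nu},$$

*where one may take*

1. *$\beta=1$ if $\rho_X$ is thick;*
2. *$\beta=1/4$ with no further assumption;*
3. *$\beta=\min\{(1+\tau)/4,\,2\tau\}$ if (4) and (5) hold with $0<\tau\le2/3$.*

Part 3 has a larger exponent than (6) for every $n$ and $\tau$, even with $\nu=1$. Indeed $\beta>\tau/(1+\tau)$. For $n\le6$ this gives $\beta\gamma_1>\tau/(6+6\tau)$, and for $n\ge6$ it gives $\beta\gamma_1>\tau/(n+6)$.

We first bound the error in a norm adapted to the algorithm, and then compare that norm with $\|\cdot\|_\rho$.

### 4.1 Sample Error

For $0<s\le1$, put $k(x,u)=e^{-|x-u|^2/(4s^2)}$ and $m_s=\min\{m,m^2s^n\}$. Then $w=s^{-n-2}k^2$, and $\int k(x,u)\,d\rho_X(u)\le Cs^n$ for every $x$. We write $\operatorname{avg}$ for the average over the $m(m-1)$ pairs $i\ne j$. The next inequality identifies $m_s$ as the effective sample size.

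**Proposition 11** *Let $h(z,z')$ take values in a separable Hilbert space. Suppose $\|h\|\le B$ and $E\big(k(x,x')\|h(z,z')\|^2\big)\le\sigma^2s^n$ for independent $z,z'\sim\rho$. Put $U=s^{-n}\operatorname{avg}k(x_i,x_j)h(z_i,z_j)$. With confidence $1-\delta/4$,*

$$\|U-EU\|\le C\Big(\frac{t\sigma}{\sqrt{m_s}}+\frac{t^2B}{m_s}\Big).$$

**Proof** Symmetrizing $h$ preserves $U$ and both assumptions, so we take $h$ symmetric. Let

$$F=kh,\qquad F_1(z)=E_{z'}F(z,z'),\qquad F_2(z,z')=F(z,z')-F_1(z)-F_1(z')+EF.$$

Hoeffding's decomposition reads

$$s^n(U-EU)=\frac2m\sum_i\big(F_1(z_i)-EF\big)+\operatorname{avg}F_2(z_i,z_j).$$

We have $\|F_1\|\le CBs^n$, and the Cauchy–Schwarz inequality gives $E\|F_1\|^2\le C\sigma^2s^{2n}$. Moreover

$$\|F_2\|\le4B,\qquad E\|F_2\|^2\le\sigma^2s^n,\qquad\sup_zE_{z'}\|F_2(z,z')\|^2\le CB^2s^n.$$

We bound the moments of $S_2=\sum_{i\ne j}\|F_2(z_i,z_j)\|^2$ by the counting argument of Janson et al. (2004). Let $r\ge1$ be an integer. Each term in the expansion of $S_2^{r-1}$ involves at most $2r$ sample points. Condition on them, and sort the terms of the remaining factor $S_2$ by whether they involve none, one or two of these points. Its conditional expectation is at most

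$$m^2\sigma^2s^n+CrmB^2s^n+Cr^2B^2.$$

By induction, $(ES_2^r)^{1/r}\le m^2\sigma^2s^n+Cr^2B^2(1+ms^n)$. The same argument for $S_1=\sum_i\|F_1(z_i)-EF\|^2$ gives $(ES_1^r)^{1/r}\le Cs^{2n}(m\sigma^2+rB^2)$.

Theorem 17 in Appendix A now yields

$$\big(E\|U-EU\|^{2r}\big)^{\frac1{2r}}\le Cr\Big(\frac\sigma{\sqrt m}+\frac{\sqrt rB}m+\frac\sigma{ms^{n/2}}+\frac{rB\sqrt{1+ms^n}}{m^2s^n}\Big)\le C\Big(\frac{r\sigma}{\sqrt{m_s}}+\frac{r^2B}{m_s}\Big).$$

Apply Markov's inequality with $r=\lceil t\rceil$, noting that $e^{-2r}\le\delta/4$. ■

Let $\psi(x,u)=(u-x)K_x\in\mathcal H_K^n$, and let $L=E(w\,\psi\otimes\psi)$ for independent $x,u\sim\rho_X$. Then

$$\langle L\vec g,\vec g\rangle_K=\int\vec g(x)^T\Gamma(x)\vec g(x)\,d\rho_X(x),\qquad\Gamma(x)=\int w(u-x)(u-x)(u-x)^Td\rho_X(u).$$

The adapted norm is given by $\|\vec g\|_*^2=s^{-2}\langle L\vec g,\vec g\rangle_K+\|\vec g\|_K^2$.

**Proposition 12** *Under the assumptions of Theorem 10, $\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_*\le Ct$ with confidence $1-\delta$.*

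**Proof** Subscripts $ij$ denote evaluation at the pair $(x_i,x_j)$. Put

$$\vec g=\vec f_{\mathbf z,\lambda}-\nabla f_\rho,\qquad\lambda'=\frac{m\lambda}{m-1}\in[s^2,2s^2],\qquad\hat L=\operatorname{avg}w_{ij}\psi_{ij}\otimes\psi_{ij}.$$

Let $r_{ij}=f_\rho(x_j)-f_\rho(x_i)-\nabla f_\rho(x_i)\cdot(x_j-x_i)$. The normal equation of (3) is

$$(\hat L+\lambda'I)\vec g=\operatorname{avg}w_{ij}r_{ij}\psi_{ij}+\zeta-\lambda'\nabla f_\rho,\qquad\zeta=\operatorname{avg}w_{ij}(\varepsilon_j-\varepsilon_i)\psi_{ij}. \tag{13}$$

Let $A=(L+\lambda'I)^{-1/2}$ and $\phi=A\psi$. Then $\|\phi\|_K\le\kappa|u-x|/s$, so $k\|\phi\|_K^2\le C$. Since $p\le c_\rho$, we have $\Gamma\preceq CI$, and hence $L\preceq C(T\oplus\dots\oplus T)$. By (11),

$$E\big(k^2\|\phi\|_K^2\big)=s^{n+2}\operatorname{tr}(A^2L)\le Cs^{n+2-2\nu}.$$

Apply Proposition 11 to the three functions

$$s^{-2}k\,\phi\otimes\phi,\qquad s^{-2}k\,(\varepsilon'-\varepsilon)\phi,\qquad s^{-4}k\,|u-x|^4,$$

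using the Hilbert–Schmidt norm for the first. By the preceding bounds, each satisfies the assumptions with $B=Cs^{-2}$ and $\sigma^2=Cs^{-2-2\nu}$. Our choice of $s$ gives $m_s\ge s^{-4-2\nu}$. Each deviation is therefore at most $C(ts+t^2s^2)$.

The second statistic has mean zero, and the third has mean at most $C$. Since $ts\le c$ with $c$ small, we obtain with confidence $1-\delta$

$$\|A(\hat L-L)A\|\le\tfrac12,\qquad\|A\zeta\|_K\le Cts,\qquad\operatorname{avg}w_{ij}r_{ij}^2\le Cs^2.$$

The last bound uses (2). The first implies $L+\lambda'I\preceq2(\hat L+\lambda'I)$.

Take the inner product of (13) with $\vec g$, and apply the Cauchy–Schwarz inequality to each term. This gives

$$\langle(\hat L+\lambda'I)\vec g,\vec g\rangle_K^{1/2}\le\big(\operatorname{avg}w_{ij}r_{ij}^2\big)^{1/2}+\sqrt2\,\|A\zeta\|_K+\sqrt{\lambda'}R\le Cts.$$

The left side is at least $s\|\vec g\|_*/\sqrt2$. ■

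### 4.2 Comparing the Norms

**Lemma 13** *Let $0<s\le1$ and $\vec g\in\mathcal H_K^n$. If $\rho_X$ is thick, then $\|\vec g\|_\rho\le Cs\|\vec g\|_*$. In general, if $p\le\eta$ on a measurable set $D\subseteq X$, then*

$$\int_D|\vec g|^2d\rho_X\le C\sqrt{\eta s}\,\|\vec g\|_*^2. \tag{14}$$

**Proof** Let $b>0$, and suppose that

$$\rho_X(D\cap\mathbb B(x,s))\ge b\eta s^n. \tag{15}$$

For a unit vector $e$, the slab $|e\cdot(u-x)|\le2^{-n-1}bs$ meets $\mathbb B(x,s)$ in a set of volume at most $bs^n/2$. So the part of $D\cap\mathbb B(x,s)$ outside the slab has mass at least $b\eta s^n/2$. On this part $w\ge e^{-1/2}s^{-n-2}$. Hence $\Gamma(x)\succeq c\eta b^3I$.

If $\rho_X$ is thick, (15) holds at every $x\in X$ with $D=X$, $\eta=c_\rho$ and $b=c_\rho^{-2}$. This proves the first statement.

For the second, cover $[0,1]^n$ by at most $Cs^{-n}$ cubes of diameter at most $s$. A point of $D$ at which (15) fails lies in a cube whose intersection with $D$ has mass less than $b\eta s^n$. Such points have total mass at most $Cb\eta$. Therefore

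$$\int_D|\vec g|^2d\rho_X\le C\Big(\frac{s^2}{\eta b^3}+b\eta\Big)\|\vec g\|_*^2.$$

Take $b=\sqrt{s/\eta}$. ■

**Proof of Theorem 10.** By Proposition 12 it suffices to show that $\|\vec g\|_\rho\le Cs^\beta\|\vec g\|_*$. Parts 1 and 2 follow from Lemma 13, taking $D=X$ and $\eta=c_\rho$ for the second.

For part 3, put $\eta=2c_\rho s^\tau$, normalize $\|\vec g\|_*=1$, and split the integral $\|\vec g\|_\rho^2$ into three parts.

- The set $\{p\le\eta\}$ contributes at most $Cs^{(1+\tau)/2}$, by (14).
- The points within distance $s$ of $\mathbb R^n\setminus X$ contribute at most $Cs^{4\tau}$, by (4).
- At any other point $x$ we have $\mathbb B(x,s)\subset X$, and $p\ge\eta/2$ on this ball by (5). So $\Gamma(x)\succeq c\eta I$, and these points contribute at most $Cs^{2-\tau}\le Cs^{(1+\tau)/2}$. ■

**Remark 14** *For a continuous density, the form $\langle L\vec g,\vec g\rangle_K$ weights $|\vec g|^2$ by $p^2$ in the limit $s\to0$, whereas $\|\vec g\|_\rho^2$ weights it by $p$. Mukherjee and Zhou (2006) identify the two norms in the paragraph after their Lemma 16. The norms are equivalent when $p$ is bounded away from zero, but not in general. Parts 2 and 3 account for the difference.*

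## 5. Lower Bounds

In this section $\Omega=[0,1]^n$. An estimator is any measurable rule that maps the sample to a field on $\Omega$. It may use $K$ and all the constants, but, like the two algorithms above, it is not told $X$.

**Theorem 15** *Fix $M,R,c_\rho'>0$, and let $c_\rho$ be large enough in terms of $n$ and $K$. Consider either of the following settings.*

1. *$\mathcal H_K$ contains a function equal to $0$ on one cube and to $1$ on another. The class $\mathcal P$ consists of all $(X,\rho)$ satisfying (1), (2), (4) and (5) for a given $0<\tau\le1/4$. Put $s=m^{-\gamma}$.*
2. *Either $\mathcal H_K=H^q([0,1]^n)$ with $q>\max\{1,n/2\}$ and $\nu=n/(2q)$, or $\mathcal H_K$ is finite dimensional, contains the constants, and $\nu=0$. The class $\mathcal P$ consists of all $(X,\rho)$ satisfying (1), (2) and (12). Put $s=m^{-\gamma_\nu}$.*

*Then for all large $m$ and every estimator $\hat f$,*

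$$\sup_{(X,\rho)\in\mathcal P}\operatorname{Prob}\big\{\|\hat f-\nabla f_\rho\|_\rho\ge cs\big\}\ge\frac14.$$

Part 1 applies to every Sobolev kernel, and also to some $C^\infty$ kernels of rank one. For these kernels the rate of Theorem 7 is exact up to a constant, with or without (4) and (5) for $\tau\le1/4$. Part 2 matches part 1 of Theorem 10. In both proofs $\rho_X$ is uniform on a finite union of boxes.

We use one construction for both parts. Take finitely many disjoint *cells*

$$Q=u_Q+[0,2r]\times[0,s]^{n-1}\subset\Omega,$$

divided into $N$ groups of equal size. Take also a box $W\subset\Omega$, possibly empty, that meets no cell. For shifts $\xi_Q\in[0,r]$, define the *plates* and the input space by

$$P_Q=u_Q+[\xi_Q,\xi_Q+r]\times[0,s]^{n-1},\qquad X=W\cup\bigcup_QP_Q.$$

Let $\rho_X$ be uniform on $X$. The mass $V$ of a plate and the mass $\mu$ of a group do not depend on the shifts.

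For $b>0$ and $\omega\in\{-1,1\}^N$, put $f_\rho=0$ on $W$, and on each plate of group $j$ put

$$f_\rho(x)=\omega_jb\,(x^1-u_Q^1-2\xi_Q).$$

Then $|f_\rho|\le br$, and the gradient on group $j$ is $(\omega_jb,0,\dots,0)^T$. The response takes the values $\pm M$ and has conditional mean $f_\rho$.

**Lemma 16** *Suppose that $br\le M/2$, $m\mu\ge1$ and*

$$(br/M)^2\,m\mu\min\{1,mV\}\le1/48. \tag{16}$$

*For every estimator there are $\omega$ and $\xi$ such that $\|\hat f-\nabla f_\rho\|_\rho^2\ge b^2N\mu/8$ with probability at least $1/4$.*

**Proof** Draw the $\omega_j$ and the $\xi_Q$ independently and uniformly. Along with the sample, draw an unlabeled point $x_0$ from $\rho_X$. The cell into which a point falls is independent of $\xi$. Given $x_0,\dots,x_m$, the shifts are still independent, and their law does not depend on $\omega$. Thus, given these points and $\omega$, the responses in different cells are independent.

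Suppose $x_i$ is the only one of $x_0,\dots,x_m$ in a cell $Q$. Then $x_i^1-u_Q^1=\xi_Q+U$, where $U$ is uniform on $[0,r]$ and independent of $\xi_Q$, and $f_\rho(x_i)=\pm b(U-\xi_Q)$. By symmetry,

$$E(U-\xi_Q\mid U+\xi_Q)=0.$$

So $y_i$ is conditionally uniform on $\{-M,M\}$, whatever $\omega$ is.

Now condition on $x_0$ lying in group $j$. Let $Z$ count the indices $i\ge1$ for which $x_i$ lies in group $j$ and shares its cell with another of $x_0,\dots,x_m$. Since $V\le\mu$ and $m\mu\ge1$,

$$EZ\le m\mu\min\{1,mV\}+mV\le2m\mu\min\{1,mV\}.$$

For $|u|\le1/2$, the Kullback–Leibler divergence between random signs of means $u$ and $-u$ is $u\log\frac{1+u}{1-u}\le3u^2$. Compare the conditional laws of the responses under two values of $\omega$ that differ only in $\omega_j$. By convexity and independence across cells, their divergence is at most $3(br/M)^2Z$. By (16) its expectation is at most $1/8$.

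Pinsker's inequality now bounds the expected total variation distance by $1/4$. Hence the sign of the first component $\hat f_1(x_0)$ differs from $\omega_j$ with probability at least $3/8$.

Let $S$ be the mass of the points in the plates at which this sign is wrong. We have shown $ES\ge3N\mu/8$, and $S\le N\mu$ always. So $S\ge N\mu/8$ with probability at least $1/4$, and the same is true for some fixed $(\omega,\xi)$. Finally, $\|\hat f-\nabla f_\rho\|_\rho^2\ge b^2S$. ■

**Proof of Theorem 15.** In both cases below, the conditions $br\le M/2$ and $m\mu\ge1$ hold for large $m$.

1. Let $\chi\in\mathcal H_K$ equal $0$ on the closed cube $W$ and $1$ on the closed cube $W'$. Take $N=1$, $r=s^2$ and a small constant $b$. Place one layer of cells in $W'$, all with the same $u_Q^1$, on a grid of spacing $2s$ in the other coordinates. The number of cells is of order $s^{1-n}$. So $p\le C$, $\mu\asymp s^2$ and $V\asymp s^{n+1}$.

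On $X$ the gradient equals $(\pm b\chi,0,\dots,0)^T$, which has norm at most $R$ for small $b$.

The remainder in (2) vanishes within a plate and within $W$. Between two plates it equals $2b|\xi_Q-\xi_{Q'}|\le2bs^2\le2b|u-x|^2$. Between a plate and $W$ it is at most $Cb$, while $|u-x|\ge c$. So (2) holds for small $b$.

Condition (5) holds because $p$ is constant on $X$. Each plate has surface area at most $2ns^{n-1}$, so the boxes forming $X$ have bounded total surface area. The mass within distance $h$ of the boundary is thus at most $\min\{1,Ch\}$. This gives (4) for $\tau\le1/4$.

The left side of (16) is at most $Cb^2\min\{ms^6,m^2s^{n+7}\}=Cb^2$. For small $b$, Lemma 16 applies and gives an error of at least $b\sqrt{\mu/8}\ge cs$.

2. Take $W$ empty, $r=s$ and $b=b_0s$ with a small constant $b_0$. Let $J=\lceil s^{-1/q}\rceil$ in the Sobolev case and $J=1$ otherwise. In both cases $sJ\to0$. Divide $\Omega$ into $N=J^n\asymp s^{-2\nu}$ equal cubes. In each, fill the concentric cube of half the side with one group of cells, using the same grid of spacing $3s$. Then $p\le C$, $\mu=1/N$ and $V\asymp s^n$.

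The marginal is thick. A ball centered in $X$ contains a fixed proportion of its volume in the plate of its center if its radius is at most $Cs$. For radii between $Cs$ and $C/J$, the plates of the same group supply this proportion. For larger radii, it is supplied by the whole groups that the ball contains.

In the Sobolev case, let $\chi_j$ be rescaled copies of a fixed smooth function, with $\chi_j$ supported in the $j$-th cube and equal to $1$ on its inner cube. On $X$ the gradient has first component $b\sum_j\omega_j\chi_j$, and

$$\Big\|b\sum_j\omega_j\chi_j\Big\|_{H^q}\le CbJ^q\le Cb_0.$$

The first inequality follows by scaling for integer orders and by interpolation for the others. In the finite dimensional case the first component is the constant $\pm b$. So (1) holds for small $b_0$.

Different plates are at least $s$ apart. Between them the remainder in (2) is at most $2bs+b|u-x|\le3b_0|u-x|^2$, so (2) holds for small $b_0$.

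The left side of (16) is at most $Cb_0^2s^{4+2\nu}\min\{m,m^2s^n\}=Cb_0^2$. For small $b_0$, Lemma 16 gives an error of at least $b/\sqrt8\ge cs$. ■

## 6. Discussion

Under (1) and (2), the gradient can be learned on any compact set at the rate $m^{-\min\{1/6,\,2/(n+7)\}}$, and in general no faster. For thick marginals the optimal rate depends on the kernel, and algorithm (3) attains it for Sobolev and polynomial kernels. Several questions remain.

1. **Stronger boundary conditions.** Our upper bounds apply for every $\tau$, but the lower bound satisfies (4) only for $\tau\le1/4$. This is the range allowed by a uniform distribution on a smooth domain. We have not determined the optimal rate over general compact sets for $\tau>1/4$.

2. **Fixed domains.** The sets in Theorem 15 have a number of components that can grow with $m$. On a fixed convex domain a gradient determines the function up to one constant, and our lower bounds do not exclude faster rates there.

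3. **Computation.** Definition 5 involves exponentially many tests, whereas (3) is a linear system. We do not claim that parts 2 and 3 of Theorem 10 are sharp. An efficient algorithm with the guarantee of Theorem 7, preferably one that needs no knowledge of $R$ and $c_\rho'$, would be useful.

## Appendix A

The following inequality combines decoupling, randomization and the Khintchine inequality for Rademacher chaos. See de la Peña and Giné (1999, Sections 3.1, 3.2 and 3.5).

**Theorem 17** *Let $z_1,\dots,z_m$ be independent and identically distributed, and let $j\in\{1,2\}$. Let $F$ be a bounded symmetric measurable function of $j$ variables, with values in a separable Hilbert space, whose expectation in each single variable is zero. There is an absolute constant $C$ such that for every $r\ge1$*

$$\Big(E\Big\|\sum F(z_{i_1},\dots,z_{i_j})\Big\|^{2r}\Big)^{\frac1{2r}}\le Cr\Big(E\Big(\sum\|F(z_{i_1},\dots,z_{i_j})\|^2\Big)^r\Big)^{\frac1{2r}},$$

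*where both sums run over the $j$-tuples of distinct indices.*

## Appendix B

Entropy bounds like Lemma 4 are known (Carl et al., 1988). We include a short proof, which uses the perceptron argument of Zhang (2002).

**Proof of Lemma 4.** It suffices to cover the unit ball of $\mathcal H_K$ by $\exp(Ca^{-2\theta})$ uniform balls of radius $Ca$. Passing to $n$ components, rescaling $a$ and moving the centers into $\mathcal B$ change only the constant.

By (7), for $0<b\le1$ there is a set $\Omega_b\subset\Omega$ of at most $Cb^{-n/\alpha}$ points such that every $K_x$ is within distance $b$ of some $K_u$ with $u\in\Omega_b$. Let $H=\operatorname{span}\{K_u:u\in\Omega_b\}$. The component $\xi_x$ of $K_x$ orthogonal to $H$ has norm at most $b$. We cover the unit balls of $H$ and $H^\perp$ separately.

By a volume argument, the unit ball of $H$ has an $a$-net in $\|\cdot\|_K$ whose logarithmic size is at most $Cb^{-n/\alpha}\log(3/a)$.

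Let $f\in H^\perp$ with $\|f\|_K\le1$, so that $f(u)=\langle f,\xi_u\rangle_K$. As long as $|f(u)|>a$ for some $u\in\Omega_a$, subtract $\operatorname{sgn}(f(u))\,ab^{-2}\xi_u$ from $f$. This keeps $f$ in $H^\perp$ and lowers $\|f\|_K^2$ by at least $a^2/b^2$. The process stops after at most $b^2/a^2$ steps. What remains has norm at most $1$ and is bounded by $a$ on $\Omega_a$, so it is bounded by $2a$ on $\Omega$. The sum of the subtracted terms takes at most $(2\#\Omega_a+1)^{b^2/a^2}$ values.

With $b=a^{2\alpha/(n+2\alpha)}$, the combined cover has logarithmic size at most

$$Ca^{-2n/(n+2\alpha)}\log(3/a)\le Ca^{-2\theta}.\qquad■$$
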